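# Random Projections for Dimension Estimation: Measurements versus Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed to find the dimension of a manifold when the data are seen only through M random projections. For manifolds of dimension at most K+1, unit reach and volume at most V, the answer is of order $V^{M/(2(M-K))}$ for every $M>2K$, with constants independent of M. For $M\le 2K$ and bounded diameter, the answer is V up to logarithmic factors. In particular, a single projection reveals the dimension, and in this setting it needs essentially no more samples than 2K projections.

## 1 Background

Let $x_1,\dots,x_n$ be independent uniform samples from a k-dimensional manifold $\mathcal M\subset\mathbb R^N$, and let Φ be a random orthoprojector onto $\mathbb R^M$, the same for all samples. Hegde, Wakin and Baraniuk [1] showed that a logarithmic number of projections approximately preserves the dimension estimate of Grassberger and Procaccia (GP) [2]. Their argument rests on the preservation of all pairwise distances [3]. The sharper embedding theorems of [4, 5] remove the dependence on N, but still ask for M to grow with the logarithm of the volume.

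Two limiting cases are well studied. With unlimited data and vanishing scales, the correlation dimension of the projected distribution is $\min(k,M)$ [6, 7]. Without projection, minimax error rates in fixed ambient dimension are given in [8], and Grillet and Souto [9] proved that GP succeeds with a number of samples proportional to the square root of the volume.

We ask for the rate of exchange between the two resources: *how many extra samples does it cost to take fewer measurements?* To our knowledge this question has not been considered before.

Fix $K\ge1$ and $0<\rho<1/2$. The letters c and C denote positive constants that depend only on K and ρ and may change from line to line. We consider all compact, connected, smooth submanifolds without boundary that have

- dimension $k\in\{1,\dots,K+1\}$ and reach at least 1;
- volume $v\le V$, where $V\ge3$;
- Euclidean diameter at most Γ, where $1\le\Gamma\le\infty$.

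For condition number $1/\tau$, read V as a bound on $v/\tau^k$ and Γ as a bound on the diameter divided by τ. Let $n^*(M)$ be the least n such that, for every $N>M$, some estimator given Φ and $\Phi x_1,\dots,\Phi x_n$ returns k with probability at least $1-\rho$ on every such manifold in $\mathbb R^N$. Since rows of Φ can be discarded, $n^*$ is nonincreasing in M.

When V and Γ exceed suitable constants, we prove that

$$c\,V^{\frac{M}{2(M-K)}}\le n^*(M)\le C\,V^{\frac{M}{2(M-K)}}\qquad (M>2K),\tag{1}$$

$$\frac{c\,V}{(\ln V)^{K+1}}\le n^*(M)\le V\,(C\,\Gamma\ln V)^{4(K+1)^2}\qquad(1\le M\le 2K).\tag{2}$$

Section 2 obtains the upper bound in (1) from the GP algorithm. Section 3 obtains the upper bound in (2) from one projection. Section 4 proves both lower bounds, for arbitrary estimators.

Write μ for the uniform distribution on $\mathcal M$ and $B(x,r)$ for a closed Euclidean ball. We use two standard consequences of the reach bound (see Proposition 3.1 and Corollary 3.4 in [9], and Section 6 in [10]).

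**(F1)** For $x\in\mathcal M$ and $r\le1/2$, we have $cr^k/v\le\mu(B(x,r))\le Cr^k/v$.

**(F2)** Points of $\mathcal M$ at distance $r\le1/2$ are joined by a geodesic of length at most 2r. Unit-speed geodesics have acceleration at most 1.

By packing disjoint balls, (F1) implies that $v\ge c$, that $CV\min(r,1/2)^{-k}$ balls of radius r cover $\mathcal M$, and that the diameter of $\mathcal M$ is at most CV.

## 2 The GP algorithm

The GP algorithm reads the dimension from the growth of the number of close pairs. Put $\tilde\Phi=\sqrt{N/M}\,\Phi$, and let $Q(s)$ be the fraction of pairs $i<j$ with $\|\tilde\Phi(x_i-x_j)\|\le s$.

When M is small, the projection creates false neighbors. These contribute roughly $s^M$ to $Q(s)$ in the worst case, while true neighbors contribute roughly $s^k/v$. We therefore run the algorithm at a scale small enough for true neighbors to dominate whenever $k\le K$.

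### 2.1 Result

**Theorem 2.1** *There are constants $a,c_0,q,C$ with the following property. Let $K+2\le M<N$ and $r=c_0V^{-1/(M-K)}$. Set $\hat k=K+1$ if $Q(r)<ar^K/V$ or $Q(r/q)=0$. Otherwise, let $\hat k$ be the integer nearest to*

$$\frac{\ln Q(r)-\ln Q(r/q)}{\ln q}.$$

*If $n\ge CV^{M/(2(M-K))}$, then $\hat k=k$ with probability at least $1-\rho$.*

The theorem places no restriction on the diameter, and it does not require Φ to be injective on $\mathcal M$.

### 2.2 Proof

We first bound $Q(s)$ from both sides at one scale, and then compare two scales. For a unit vector u we have $\mathbb E\|\tilde\Phi u\|^2=1$. Lemma 2.2 in [11] gives

$$\mathbb P(\|\tilde\Phi u\|\le t)\le(\sqrt e\,t)^M\le(2t)^M.\tag{3}$$

**Lemma 1** There are constants $0<a<1<b$ such that, for $0<s\le1/4$, each of the following holds with probability at least $1-\rho/4$:

(i) $Q(s)\le b\,(s^k/v+(4s)^M)$;

(ii) $Q(s)\ge as^k/v$, provided that $n^2s^k/v\ge b$.

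*Proof:* We split $\mathbb EQ(s)$ according to the distance d between the two points before projection, and use (3) and (F1). Pairs with $d>1/2$ contribute at most $(4s)^M$. Pairs with $d\le2s$ contribute at most $Cs^k/v$. Since $M\ge k+1$, for each $j\ge1$ the pairs with $2^js<d\le\min(2^{j+1}s,1/2)$ contribute at most

$$C\,\frac{(2^js)^k}{v}\,2^{-(j-1)(k+1)}.$$

Summing over j and applying Markov's inequality proves (i).

For (ii), let $\theta=\sqrt\rho/4$, and let Z count the pairs with $d\le\theta s$. Then $\mathbb EZ=\binom n2p$ with $p\ge cs^k/v$. By (F1), $\mu(B(x,\theta s))\le Cp$ for every $x\in\mathcal M$, so $\operatorname{Var}Z\le n^2p+Cn^3p^2$. The hypothesis gives $n^2\ge n^2p\ge cb$. For b large, Chebyshev's inequality therefore gives $Z\ge\mathbb EZ/2$ with probability at least $1-\rho/8$.

Given the sample, each of these Z pairs has projected distance greater than s with probability at most $\theta^2$. Hence at least half of them are counted in $Q(s)$, except with probability $2\theta^2=\rho/8$. On these two events, $Q(s)\ge p/4$. ∎

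To prove the theorem, take $q=(2b/a)^3$ and $c_0=a/(2b\cdot4^{K+1})$, and write $T=r^K/V$. Then

$$(4r)^M=4^K(4c_0)^{M-K}\,T\le\frac a{2b}T,\qquad n^2T=c_0^K\,n^2\,V^{-M/(M-K)}.$$

Suppose first that $r^k/v<aT/(2b)$. This forces $k=K+1$, because $r^k/v\ge T$ when $k\le K$. Lemma 1(i) gives $Q(r)<aT$ with probability at least $1-\rho/4$, and then the output is correct.

Now suppose that $r^k/v\ge aT/(2b)$. For both $s=r$ and $s=r/q$ we have $(4s)^M\le s^k/v$. We also have $n^2s^k/v\ge b$ if C is large. With probability at least $1-\rho$, therefore,

$$as^k/v\le Q(s)\le2bs^k/v$$

at both scales, and the slope is within $\ln(2b/a)/\ln q=1/3$ of k. If $k\le K$, then $Q(r)\ge aT$, so the estimator uses the slope. If $k=K+1$, both branches of the estimator return k. ∎

## 3 A single projection

For $M<k$, the limiting GP slope equals M and says nothing more about k. The dimension is still visible in the extreme values. Near a nondegenerate maximum of a linear function on $\mathcal M$, the set of points within t of the maximum value has volume of order $t^{k/2}$.

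This asymptotic link between tails and dimension is known from the study of observables on attractors [12, 13], and our estimator is a variant of the tail index estimator of Pickands [14]. What we add is a finite-sample bound that is uniform over manifolds. The difficulty is that a reach bound gives no lower bound on the Hessian at the maximum, no control of third derivatives, and no separation between the heights of competing maxima.

### 3.1 Result

**Theorem 3.1** *Let $M=1$, and let $y_{(1)}\ge\dots\ge y_{(n)}$ be the projected samples in decreasing order. There is a constant $C_1$ such that, if the integer m satisfies*

$$m\ge(C_1\Gamma\ln n)^{2k^2}\quad\text{and}\quad n\ge C_1m^2V,$$

*then with probability at least $1-\rho$ the integer nearest to*

$$2\ln m\Big/\ln\frac{y_{(1)}-y_{(m^2)}}{y_{(1)}-y_{(m)}}\tag{4}$$

*is k. Consequently, $n^*(1)\le V(C\Gamma\ln V)^{4(K+1)^2}$.*

The estimator uses three order statistics and needs no knowledge of Φ or N. Because the diameter never exceeds CV, one projection and polynomially many samples in V suffice even when $\Gamma=\infty$.

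### 3.2 Proof

We show that the set of near-maximizers lies between two balls whose radii differ by a controlled factor. This locates the order statistics well enough to evaluate (4).

Expression (4) is invariant under positive scaling, so we may replace Φ by $f(x)=\langle g,x\rangle$, where g is a standard Gaussian vector. Define

$$h(g)=\max_{\mathcal M}f,\qquad w=\mathbb E\,h(g),\qquad S_t=\{x\in\mathcal M: f(x)\ge h(g)-t\}.$$

Dudley's inequality [15] states that $\mathbb E\sup_{z\in W}\langle g,z\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(W,\epsilon)}\,d\epsilon$, where $\mathcal N(W,\epsilon)$ is the covering number of W at radius ε. In particular,

$$w\le C\Gamma\sqrt{\ln V}.\tag{5}$$

The next proof perturbs g by an independent copy, a familiar device in the study of Gaussian maxima [16].

**Lemma 2** For every $t>0$, $\mathbb E\operatorname{diam}S_t\le2\sqrt{\pi tw}$.

*Proof:* Let $g'$ be an independent copy of g. For $\epsilon>0$,

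$$h(g+\epsilon g')\ge h(g)-t+\epsilon\max_{x\in S_t}\langle g',x\rangle.$$

The left side has mean $\sqrt{1+\epsilon^2}\,w\le w+\epsilon^2w/2$. For fixed x and y, we have $\mathbb E\max(\langle g',x\rangle,\langle g',y\rangle)=\|x-y\|/\sqrt{2\pi}$. Taking expectations first over $g'$ and then over g gives

$$\mathbb E\operatorname{diam}S_t\le\sqrt{2\pi}\,(t/\epsilon+\epsilon w/2).$$

Choose $\epsilon=\sqrt{2t/w}$. ∎

Letting $t\to0$ shows that the maximizer $x^*$ of f is almost surely unique.

**Lemma 3** For $0<r\le1/2$,

$$\mathbb E\max_{y\in\mathcal M\cap B(x^*,r)}\big(f(x^*)-f(y)\big)\le Cr^2\sqrt{\ln(V/r)}.$$

*Proof:* Consider the deterministic set

$$W=\{2x-y-y':x,y,y'\in\mathcal M\}\cap B(0,4r^2).$$

For $\epsilon\le1$ we have $\mathcal N(W,\epsilon)\le(CV\epsilon^{-k})^3$. Dudley's inequality bounds $\mathbb E\sup_{z\in W}\langle g,z\rangle$ by $Cr^2\sqrt{\ln(V/r)}$.

Given $y\in\mathcal M\cap B(x^*,r)$, use (F2) to find a unit-speed geodesic ζ with $\zeta(0)=x^*$ and $\zeta(d)=y$, where $d\le2r$. Put $y'=\zeta(-d)$. Then $\|2x^*-y-y'\|\le d^2$, so this vector lies in W. Since $f(y')\le f(x^*)$, we have $f(x^*)-f(y)\le\langle g,2x^*-y-y'\rangle$. ∎

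**Lemma 4** Fix $1\le j\le m^2$, and put $D_j=h(g)-y_{(j)}$ and $s_j=(jv/n)^{1/k}$. With probability at least $1-\rho/3$,

$$\frac{c\,s_j^2}{\Gamma\sqrt{\ln n}}\le D_j\le C\,s_j^2\sqrt{\ln n}.$$

*Proof:* We have $V\le n$ and $(c/n)^{1/k}\le s_j\le C_1^{-1/k}$. For $C_1$ large, the radii below are thus at most 1/2. Given g, the number of samples in a ball around $x^*$ is binomial. The constants will be chosen so that each of four events fails with probability at most $\rho/12$.

Let r be a large constant multiple of $s_j$. By (F1) and Chebyshev's inequality, $B(x^*,r)$ contains at least j samples. By Lemma 3 and Markov's inequality, $h(g)-f\le Cs_j^2\sqrt{\ln n}$ on $\mathcal M\cap B(x^*,r)$. This gives the upper bound.

Now let r be a small constant multiple of $s_j$. By (F1) and Markov's inequality, $B(x^*,r)$ contains fewer than j samples. Let $t=cs_j^2/(\Gamma\sqrt{\ln n})$. By Lemma 2, (5) and Markov's inequality, $S_t\subset B(x^*,r)$. Hence $D_j>t$. ∎

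Apply Lemma 4 with $j=1,m,m^2$, and let $H=C\Gamma\ln n$ be the ratio of its two bounds. With probability at least $1-\rho$, we have $D_j/D_{j'}\le H(j/j')^{2/k}$ for any two of these indices. If $C_1$ is large, then $m\ge(2H)^{2k^2}$, and so $D_1\le D_m/2\le D_{m^2}/2$. It follows that

$$\left|\ln\frac{D_{m^2}-D_1}{D_m-D_1}-\frac2k\ln m\right|\le\ln(2H)\le\frac{\ln m}{2k^2}.$$

Thus (4) equals $k/(1+\xi)$ with $|\xi|\le1/(4k)$, and this is within 1/3 of k.

For the last assertion, we may assume that $\Gamma\le CV$. Take $n=\lfloor V(C_2\Gamma\ln V)^{4(K+1)^2}\rfloor$ and $m=\lceil(C_1\Gamma\ln n)^{2(K+1)^2}\rceil$. Since $\ln n\le C\ln C_2\cdot\ln V$, both hypotheses hold when $C_2$ is large. ∎

## 4 Arbitrary estimators

An estimator is free to use triples of points, nearly flat configurations or any other feature of the projected sample. To rule out all such methods, we construct manifolds of dimensions K and K+1 whose projected samples are both close, in total variation, to independent Gaussian noise.

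The manifolds consist of the translates of a pulse. In high ambient dimension their projections are approximately stationary Gaussian fields, like the random manifolds of [17]. It is classical that the empirical distribution of a random projection is often nearly Gaussian [18]. Here we need a statement about the joint law of all n points, including when many of them are close neighbors.

### 4.1 Result

**Theorem 4.1** *There are constants $\Gamma_0,V_0,c$ such that, for $\Gamma\ge\Gamma_0$ and $V\ge V_0$,*

$$n^*(M)\ge\begin{cases}c\,V^{M/(2(M-K))},&M>2K,\\[2pt] c\,V/(\ln V)^{K+1},&M\le2K.\end{cases}$$

*This holds even if the dimension is known to be K or K+1.*

Together with Theorems 2.1 and 3.1, this proves (1) and (2). The bound concerns the worst case over N, and the proof takes N large.

### 4.2 Proof

We first construct the manifolds and reduce the problem to a Gaussian model in which the sample splits into independent clusters. We then bound the likelihood ratio of a cluster, and show that a cluster is hard to detect among the isolated points. Finally, we sum over clusters. By monotonicity, we may assume that $M\ge2K$.

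#### 4.2.1 Manifolds of translated pulses

Let $k\in\{K,K+1\}$ and $\nu=k+3$. We need an even function κ on $\mathbb R^k$, supported in the open unit ball, with $\kappa(0)=1$ and

$$c(1+\|\omega\|^2)^{-\nu}\le\hat\kappa(\omega)\le C(1+\|\omega\|^2)^{-\nu}.\tag{6}$$

To obtain one, take a smooth, even, nonnegative bump ψ supported in $B(0,1/3)$. Multiply the inverse Fourier transform of $(1+\|\omega\|^2)^{-\nu}$ by $\psi*\psi$, and normalize. Then $\hat\kappa$ is a multiple of $(1+\|\cdot\|^2)^{-\nu}*\hat\psi^2$. This satisfies (6), because $\hat\psi$ decays rapidly and $1+\|\omega+\omega'\|^2\le2(1+\|\omega\|^2)(1+\|\omega'\|^2)$.

Regard κ as a function on the torus $\mathbb T=\mathbb R^k/\ell\mathbb Z^k$, with $\ell\ge4$ and volume $\Lambda=\ell^k$. Its Fourier coefficients are $\lambda_\omega=\hat\kappa(\omega)/\Lambda$, for $\omega\in(2\pi/\ell)\mathbb Z^k$. Define

$$\Psi(u)=\big(\sqrt{\lambda_\omega}\cos\langle\omega,u\rangle,\ \sqrt{\lambda_\omega}\sin\langle\omega,u\rangle\big)_\omega,$$

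so that $\langle\Psi(u),\Psi(u')\rangle=\kappa(u-u')$. Let $\delta(u,u')$ be the minimum of 1 and the distance in $\mathbb T$. Fourier inversion and (6) give $1-\kappa(u)\ge c\|u\|^2$ for $\|u\|\le1$, and hence $\|\Psi(u)-\Psi(u')\|\ge c\,\delta(u,u')$. Differentiating the Fourier series of κ at 0 gives $\sum_\omega(1+\|\omega\|^4)\lambda_\omega\le C$.

Let $\Psi_R:\mathbb T\to\mathbb R^D$ retain only the frequencies with $\|\omega\|\le R$. This lowers squared distances by at most $\delta(u,u')^2\sum_{\|\omega\|>R}(4+\|\omega\|^2)\lambda_\omega$. For all large R we therefore still have $\|\Psi_R(u)-\Psi_R(u')\|\ge c\,\delta(u,u')$, and $\Psi_R$ is a smooth embedding.

The distance from $\Psi_R(u')-\Psi_R(u)$ to the tangent space at $\Psi_R(u)$ is at most $C\delta(u,u')^2$. This follows from Taylor's theorem when $\delta<1$, and from $\|\Psi_R\|\le1$ otherwise. By Theorem 4.18 in [19], a submanifold has reach at least τ if $\operatorname{dist}(y-x,T_x)\le\|y-x\|^2/(2\tau)$ for all its points x and y. So the image of $\Psi_R$ has reach at least c.

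The induced metric on $\mathbb T$ is constant and bounded by C. The image thus has volume at most CΛ, and its uniform distribution comes from that of $\mathbb T$. Dilate it by a large constant σ, the same for both values of k, and choose $\Lambda=cV$. The resulting manifolds belong to our class, with $\Gamma_0=2\sigma$.

Now place the manifold in $\mathbb R^N$ by a uniformly random linear isometry $U:\mathbb R^D\to\mathbb R^N$. Given Φ, the matrix ΦU is distributed as an $M\times D$ corner of a Haar orthogonal matrix. It is therefore independent of Φ, and knowing Φ does not help the estimator. As $N\to\infty$, such a corner multiplied by $\sqrt N$ converges in total variation to a matrix of independent standard Gaussians [20].

Multiply the data by $\sqrt N/\sigma$, and let first N and then R tend to infinity. The law of the data converges in total variation to the following law $P_k$:

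> Draw $u_1,\dots,u_n$ independently and uniformly from $\mathbb T$, and set $\Sigma_{ab}=\kappa(u_a-u_b)$. Output the rows of an $n\times M$ matrix whose columns are independent with law $N(0,\Sigma)$.

The limit in R uses dominated convergence and the almost sure invertibility of Σ, which follows from Lemma 5 below.

Let γ be the standard Gaussian measure on $\mathbb R^M$. It suffices to show, for both values of k and all n below the bound in the theorem, that

$$d_{TV}(P_k,\gamma^{\otimes n})\le(1-2\rho)/4.\tag{7}$$

Indeed, for large R and N the two error probabilities of any test, averaged over U, then sum to at least $1/2+\rho-o(1)>2\rho$. Some fixed manifold must then have error probability greater than ρ.

#### 4.2.2 The likelihood ratio of a cluster

Condition on distinct points $u_1,\dots,u_n$, and write $\delta_{ab}=\delta(u_a,u_b)$. For a set S of indices, let $\Sigma_S$ be the corresponding principal submatrix of Σ. Let $L_S$ be the density of the rows in S with respect to $\gamma^{\otimes S}$. Every single row has law γ.

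The next proof uses a standard duality argument from kernel interpolation [21].

**Lemma 5** If $|S|=i$, then $\det\Sigma_S\ge c^{\,i^2}\prod_{\{a,b\}\subset S}\delta_{ab}^2$.

*Proof:* The determinant equals $\prod_{a\in S}d_a^2$, where $d_a$ is the distance from $\Psi(u_a)$ to the span of the vectors $\Psi(u_b)$ with $b\in S$ and $b<a$.

Use coordinates centered at $u_a$. Fix a smooth function χ supported in the open unit ball with $\chi(0)=1$, and put

$$F(u)=\chi(u)\prod_{b\in S,\ b<a,\ \|u_b\|<1}\Big\langle u_b-u,\frac{u_b}{\|u_b\|}\Big\rangle.$$

Then F vanishes at all the earlier points, and $F(u_a)=\prod_{b\in S,\,b<a}\delta_{ab}$. Each affine factor has a unit gradient and is bounded by 2 on the unit ball. The Sobolev norm of F therefore satisfies $\|F\|_{H^\nu}\le Ci^\nu2^i\le C^i$.

Expanding F in its Fourier coefficients $F_\omega$, we can write $F(u)=\langle z,\Psi(u)\rangle$. By (6),

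$$\|z\|^2=\sum_\omega|F_\omega|^2/\lambda_\omega\le C\|F\|_{H^\nu}^2.$$

The vector z is orthogonal to the span in question, so $d_a\ge F(u_a)/\|z\|\ge C^{-i}\prod_{b\in S,\,b<a}\delta_{ab}$. Square and multiply over a. ∎

The density $L_S$ need not be square integrable. We use instead an exponent that approaches 1 as S grows.

**Lemma 6** Let $0<\eta<1$, and suppose that $\beta=\eta M/2$ is at most K+1. For $|S|=i\ge2$, define $p_i\in(1,2)$ by $1-1/p_i=\eta/i$. Then

$$\|L_S\|_{p_i}\le C^i(1-\eta)^{-M/2}\prod_{\{a,b\}\subset S}\delta_{ab}^{-2\beta/i}.$$

*Proof:* Write $p=p_i$. The matrix $(\eta/i)\Sigma_S$ is positive semidefinite with trace η. Hence $pI-(p-1)\Sigma_S=p\,(I-(\eta/i)\Sigma_S)$ is positive definite, with determinant at least $1-\eta$. A Gaussian integral gives

$$\|L_S\|_p^p=(\det\Sigma_S)^{-(p-1)M/2}\det\big(pI-(p-1)\Sigma_S\big)^{-M/2}.$$

Thus $\|L_S\|_p\le(1-\eta)^{-M/2}(\det\Sigma_S)^{-\beta/i}$. Now apply Lemma 5. ∎

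#### 4.2.3 Hiding a cluster among independent points

The estimator is not told which points form a cluster. We quantify this with Hoeffding's decomposition and blocking arguments [22]. We also use the inequality of von Bahr and Esseen [23]: for independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum_tZ_t|^p\le2\sum_t\mathbb E|Z_t|^p$.

**Lemma 7** Take the rows indexed by a set J of size j, add $n_0\ge1$ independent points with law γ, and permute all the points uniformly at random. Let $t_J$ be the total variation distance between the resulting law and $\gamma^{\otimes(n_0+j)}$. Then

$$t_J\le n_0^{-\eta}\sum_{S\subset J,\ |S|\ge2}8^{|S|}\,\|L_S\|_{p_{|S|}}.$$

*Proof:* Write $L_J=\sum_{S\subset J}H_S$, where $H_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}L_{S'}$. Then $H_\emptyset=1$, and $H_S=0$ when $|S|=1$. Each $H_S$ has mean zero in each of its variables. Jensen's inequality gives $\|H_S\|_p\le2^{|S|}\|L_S\|_p$.

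The density of the permuted sample is $1+\sum_{|S|\ge2}\bar H_S$, where $\bar H_S$ is the average of $H_S$ over all injections of S into the $n_0+j$ positions.

Fix S, and let $i=|S|$ and $p=p_i$. Choose i disjoint blocks of positions, each of size $n_1=\lfloor(n_0+j)/i\rfloor\ge n_0/(2i)$. Average each variable of $H_S$ over its own block, one variable at a time. Under the product Gaussian measure, and conditionally on the other blocks, each step averages $n_1$ independent centered terms. It therefore multiplies the $L^p$ norm by at most $2n_1^{-(1-1/p)}=2n_1^{-\eta/i}$.

After i steps, the norm is at most $2^in_1^{-\eta}\|H_S\|_p$. The function $\bar H_S$ is the mean of these block averages over all choices of blocks. Hence

$$\|\bar H_S\|_1\le4^i(2i/n_0)^\eta\|L_S\|_p\le8^in_0^{-\eta}\|L_S\|_p.$$

Sum over S. ∎

#### 4.2.4 Bound on the number of samples n

Join a and b whenever $\delta_{ab}<1$. Given the points $u_a$, rows in different components of this graph are independent. The expected number of non-isolated vertices is at most $Cn^2/\Lambda$. So the event $\mathcal E$ that at least $n/2$ vertices are isolated fails with probability at most $Cn/\Lambda$.

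A random permutation of the rows leaves $P_k$ unchanged, so we may permute the rows of each conditional law. On $\mathcal E$, replace the components of size at least two by independent Gaussian points, one component at a time. Replacing J changes the permuted law by at most $t_J$, where the isolated vertices supply the $n_0$ points of Lemma 7. This is because appending the remaining rows and permuting again cannot increase total variation. By convexity,

$$d_{TV}(P_k,\gamma^{\otimes n})\le\frac{Cn}\Lambda+\sum_{j\ge2}\epsilon_j,\qquad\epsilon_j=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{components }J,\ |J|=j}t_J\Big].\tag{8}$$

The product in Lemma 6 is the geometric mean, over $a\in S$, of the products $\prod_{b\in S\setminus\{a\}}\delta_{ab}^{-\beta}$. Each of these is a product over the edges of a star. All edge factors are at least 1, so it is bounded by the largest such product over a spanning tree of the complete graph on J. Since J is connected, a maximizing tree uses only edges with $\delta_{ab}<1$. Lemmas 6 and 7 therefore give, on $\mathcal E$,

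$$t_J\le C^j(1-\eta)^{-M/2}\,n^{-\eta}\sum_{\text{trees }\mathcal T\text{ on }J}\ \prod_{\{a,b\}\in\mathcal T}\delta_{ab}^{-\beta}\,\mathbf 1\{\delta_{ab}<1\}.\tag{9}$$

We are free to choose η separately for each j.

Suppose that $\beta<K$. Integrate out the leaves of a tree in turn. Each edge contributes $\Lambda^{-1}\int_{\|u\|<1}\|u\|^{-\beta}du\le C/((K-\beta)\Lambda)$. There are $\binom njj^{j-2}\le(en)^j$ choices of J and $\mathcal T$. Hence

$$\epsilon_j\le(1-\eta)^{-M/2}\,n^{1-\eta}\left(\frac{Cn}{(K-\beta)\Lambda}\right)^{j-1}.\tag{10}$$

*The case $M=2K$.* Take $\eta=1-1/\ln\Lambda$, so that $K-\beta=K/\ln\Lambda$. If $n\le c\Lambda/(\ln\Lambda)^{K+1}$, then $n^{1-\eta}\le e$, and the bounds (10) form a geometric series with ratio at most 1/2. The right side of (8) is at most $Cn(\ln\Lambda)^{K+1}/\Lambda$. This gives (7) when c is small.

*The case $M>2K$.* Put $\vartheta=n^{2-2K/M}/\Lambda$, and suppose that ϑ is below a small constant. Since $M\ge2K+1$, we have $n/\Lambda\le\vartheta n^{-1/M}$. We use two values of β, both at most $K+1/4$. For each of them, the factor $(1-\eta)^{-M/2}=(1-2\beta/M)^{-M/2}$ decreases in M, so it is bounded by a constant independent of M.

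For $j\ge3$, take $\beta=K-1/2$, so that $\eta=(2K-1)/M$. Summing (10) gives

$$\sum_{j\ge3}\epsilon_j\le C\,\frac{n^{2-\eta}}{\Lambda}\cdot\frac n\Lambda\le C\,\vartheta n^{1/M}\cdot\vartheta n^{-1/M}=C\vartheta^2.$$

For $j=2$, take $\beta=K+1/4$, and put $r=n^{-2/M}$, so that $n^{-\eta}=r^\beta$. Combining (9) with $t_J\le1$ gives $t_{\{a,b\}}\le C\min(1,(r/\delta_{ab})^\beta)$. Since $k\ge K$,

$$\epsilon_2\le\frac{Cn^2}\Lambda\int_0^1\min\big(1,(r/t)^\beta\big)\,t^{K-1}dt\le\frac{Cn^2r^K}\Lambda=C\vartheta.$$

The right side of (8) is thus at most Cϑ. If $n\le c\Lambda^{M/(2(M-K))}$ with $c<1$, then $\vartheta\le c$, because $2-2K/M\ge1$. So (7) holds when c is small.

In both cases Λ is a constant multiple of V, and the theorem follows. ∎

## 5 Conclusion

For $M>2K$, the number of samples needed is of order $\sqrt V\cdot V^{K/(2(M-K))}$. The square-root sample size known for unprojected data [9] is therefore retained, up to a bounded factor, exactly when M is at least of order $\ln V$. This gives a statistical meaning to the logarithmic number of measurements in [1]. Fewer measurements still determine the dimension, but require more samples. For bounded diameter, the exponent of V rises to 1 at the Whitney dimension $M=2K$ and stays there all the way down to $M=1$.

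Our bounds concern noiseless samples and fixed K, and we have not optimized the constants or the logarithmic factors. The two sides of (2) have the same exponent when $\Gamma=V^{o(1)}$. This includes manifolds in the unit ball with a fixed condition number, such as the families of translated pulses above. The exact exponent for $M<2K$ when the diameter grows polynomially in V remains open, as does the corresponding case $K=1$, $M=2$.
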